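\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\alg}{\textnormal{\textsc{Gosprl}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ob}{\overline{b}}
\newcommand{\oB}{\overline{B}}
\newcommand{\wtO}{\widetilde{O}}

\title{A Short Proof of Efficient Sample Collection\\ for Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent in \emph{online} reinforcement learning can sample a state only by travelling to it, through dynamics that it has yet to learn. Tarbouriech, Pirotta, Valko and Lazaric proved that their algorithm \alg{} gathers any $B$ requested samples within $\wtO(BD+D^{3/2}S^2A)$ steps in a communicating MDP with $S$ states, $A$ actions and diameter $D$. They also gave a state-dependent version of this bound. Their proof adapts a variance-based regret analysis for stochastic shortest paths. We give a short direct proof of both bounds, for the same algorithm and for adaptive requests. It has two ingredients: \textbf{1)}~by the Cauchy--Schwarz inequality, a concave function of the optimistic value decreases under the \emph{true} dynamics, up to a squared Hellinger distance; \textbf{2)}~one application of Markov's inequality turns this decrease into a bound on the length of the run. The proof also lowers $D^{3/2}$ to $D$ and removes all logarithms from the term that depends on the requests.
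\end{abstract}

\section{Introduction}

Many reinforcement learning (RL) problems are easier with a \emph{sampling oracle}, which returns a transition from any state-action pair on demand. An online agent has no such oracle. It follows a single trajectory of a Markov decision process (MDP), and must learn how to reach the states that it wants to sample.

Tarbouriech, Pirotta, Valko and Lazaric~\cite{gosprl} showed that the oracle can be simulated online in any communicating MDP. Their algorithm \alg{} repeatedly plans an optimistic shortest path to the states where samples are missing. Their main theorem says that, up to logarithms and a fixed learning cost, a sample at $s$ costs the worst-case expected time to reach $s$ with known dynamics. This converts oracle-based methods into online ones (see~\cite{gosprl,tuynman}).

The proof in~\cite{gosprl} goes through regret minimization in the stochastic shortest path (SSP) problem. A regret bound compares the agent to the optimum with leading constant one, whereas the theorem only needs a comparison up to a constant factor. We use this slack to replace the regret analysis by a one-step inequality. Our contributions are the following.
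\begin{itemize}
\item We prove both bounds of~\cite[Thm.~1]{gosprl} with a single potential function. Apart from textbook facts, the only result we quote is the empirical Bernstein inequality for i.i.d.\ variables, on which the confidence sets of the algorithm are based.
\item The same argument gives a sharper bound, with a learning cost linear in the diameter and a leading term free of logarithms.
\end{itemize}

\paragraph{Related work.}
The only earlier proof of the theorem that we know is the original one~\cite[App.~C]{gosprl}. Its first bound extends the regret theorem of Rosenberg et al.~\cite{rosenberg} to changing goals. That analysis separates known from unknown state-action pairs, cuts time into intervals of cost about $D$, and bounds the total variance of the optimistic value on each interval. For the second bound, \cite{gosprl} reopens the analysis with goal-dependent intervals and sorts them by the goal that is eventually reached. We keep only two standard components of this line of work: the optimism of extended value iteration~\cite{jaksch,ucssp} and the counting of doubled visits~\cite{jaksch}.

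Later SSP analyses control the sum of variances by a recursion on higher moments~\cite{ebssp}, or by telescoping squared values and solving a quadratic inequality (see e.g.,~\cite{reaching}). A lower-order term of the form $DS^2A$ appears already in~\cite{ebssp}, for a fixed goal and a different algorithm that is given a bound on the optimal value. Several goals are treated in~\cite{cai,layered}, with a reset action and a known radius. The telescoping of squares is the closest relative of our argument. The curvature of our potential plays the role of the square, but it acts within each step, so no sum of variances has to be introduced, concentrated or solved for.

The Hellinger distance, and the equivalent triangular discrimination, have been used to obtain first-order bounds in contextual bandits~\cite{foster} and horizon-free bounds in model-based RL~\cite{wang}. The latter work passes from this distance to variances and then runs a recursion. Our Cauchy--Schwarz step is the easy half of the variational formula for the Hellinger affinity, known in quantum information as Alberti's theorem~\cite{alberti}. Deriving hitting-time bounds from a drift condition and an exponential martingale is classical~\cite{hajek}. What we add is the potential that makes these two tools apply to an optimistic value function.

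\section{Problem Definition}\label{sec:def}

We use the setting of~\cite{gosprl}. The MDP has a state space $\cS$ of size $S\ge2$, an action space $\cA$ of size $A$, and unknown transition distributions $p_{s,a}\in\Delta(\cS)$. Starting from an arbitrary state and without resets, at each step $t\ge1$ the agent sees $s_t$, plays $a_t$ and moves to $s_{t+1}\sim p_{s_t,a_t}$. We write $q[u]:=\sum_{s}q(s)u(s)$ and $n^+:=\max\{n,1\}$.

Let $\tau_\pi(s\to g)$ be the number of steps that a stationary deterministic policy $\pi$ takes to reach $g$ from $s$, which is $0$ if $s=g$. Set
\[
D_{sg}:=\min_\pi\mathbb{E}[\tau_\pi(s\to g)],\qquad D_g:=\max_{s}D_{sg},\qquad D:=\max_g D_g .
\]
Thus $1\le D_g\le D$ for every state $g$.

At step $t$ the agent is shown a \emph{requirement} $b_t:\cS\times\cA\to\mathbb{N}$, which may depend on the history in any way. Let $N_t(s,a)$ count the plays of $(s,a)$ in steps $1,\dots,t$.

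\begin{definition}\label{def:sc}
The sample complexity of an algorithm $\mathfrak{A}$ for requirements $b=(b_t)_{t\ge1}$ and confidence $\delta\in(0,1)$ is
\[
\cC(\mathfrak{A},b,\delta):=\min\big\{t>0:\ \mathbb{P}\big(N_t(s,a)\ge b_t(s,a)\text{ for all }s,a\big)\ge1-\delta\big\}.
\]
\end{definition}

The interaction ends when the algorithm stops with all requirements met, and $N_t$ and $b_t$ keep their last values from then on. As in~\cite[Sect.~3.2]{gosprl}, the task is therefore to bound the stopping time. We make the same two assumptions.

\begin{assumption}\label{asm:comm}
The MDP is communicating, i.e., $D<\infty$.
\end{assumption}

\begin{assumption}\label{asm:bounded}
Some fixed function $\ob:\cS\times\cA\to\mathbb{N}$ satisfies $b_t\le\ob$ for all $t$.
\end{assumption}

The agent knows neither $D$ nor $\ob$. We write $\ob(s):=\sum_a\ob(s,a)$ and $\oB:=\sum_s\ob(s)$.

\section{Online Simulation of a Sampling Oracle}

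We first recall the algorithm, and then state its guarantee.

\subsection{The \texorpdfstring{\alg}{GOSPRL} Algorithm}\label{sec:alg}

\alg{}~\cite[Alg.~1]{gosprl} runs in \emph{attempts} $k=1,2,\dots$. Attempt $k$ begins at time $t_k$ with counts $U_k:=N_{t_k-1}$, and consists of four steps.

\medskip\noindent\textbf{Step 1.} Form the goal set $\cG_k:=\{s: U_k(s,a)<b_{t_k-1}(s,a)\text{ for some }a\}$, where $b_0:=b_1$. Stop if it is empty.

\medskip\noindent\textbf{Step 2.} Run extended value iteration for the unit-cost SSP problem with goals $\cG_k$, using empirical Bernstein confidence sets (App.~\ref{app:evi}). This returns a vector $v_k\ge0$ and a greedy policy $\pi_k$.

\medskip\noindent\textbf{Step 3.} Follow $\pi_k$ up to and including the first step $t\ge t_k$ at which $s_{t+1}\in\cG_k$, or at which $(s_t,a_t)$ has been played more than $U_k^+(s_t,a_t)$ times in this attempt.

\medskip\noindent\textbf{Step 4.} If a goal $g\in\cG_k$ was reached, play an action whose requirement at $g$ is still unmet.

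\medskip
Step 4 may find no such action, for instance because a request was withdrawn during the attempt. This case is left unspecified in~\cite{gosprl}, and we let the agent play an action that placed $g$ in $\cG_k$.\footnote{If the requirements never decrease, any other rule works too. The action that placed $g$ in $\cG_k$ has then already been played during the attempt, so Eq.~\ref{eq:useful} holds.} All we use about the choice of action is that
\begin{equation}\label{eq:useful}
\text{an attempt $k$ that reaches a goal $g$ plays some pair $(g,a)$ with $U_k(g,a)<\ob(g,a)$.}
\end{equation}

\subsection{Sample Complexity Guarantee of \texorpdfstring{\alg}{GOSPRL}}

\begin{theorem}\label{thm:main}
Under Asm.~\ref{asm:comm} and~\ref{asm:bounded}, for all requirements $b=(b_t)_{t\ge1}$ and all $\delta\in(0,1)$,
\begin{equation}\label{eq:main}
\cC(\alg,b,\delta)\ \le\ 28\sum_{s\in\cS}D_s\,\ob(s)\ +\ c\,DS^2A\log^2\frac{2DSA}{\delta},
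\end{equation}
where $c$ is an absolute constant. In particular, the two bounds of~\cite[Thm.~1]{gosprl} hold:
\begin{align}
\cC(\alg,b,\delta)&=\wtO\big(\oB D+D^{3/2}S^2A\big),\label{eq:old1}\\
\cC(\alg,b,\delta)&=\wtO\Big(\sum_{s\in\cS}\big(D_s\ob(s)+D_s^{3/2}S^2A\big)\Big).\label{eq:old2}
\end{align}
\end{theorem}

Eq.~\ref{eq:old1} and~\ref{eq:old2} follow from Eq.~\ref{eq:main} because $D_s\le D\le D^{3/2}\le\sum_{s'}D_{s'}^{3/2}$. The complete proof of Eq.~\ref{eq:main} is in App.~\ref{app:evi} and~\ref{app:proof}.

\paragraph{Proof idea.}
Outside the goals, $v_k$ drops by at least $1/2$ in expectation under an optimistic transition $q$. The true transition $p$ is at squared Hellinger distance $h^2(p,q)=\wtO(S/n)$ from $q$, where $n$ is the number of samples of the current pair. The error $p[v_k]-q[v_k]$ can be of order $1/\sqrt n$, and controlling its sum is the hard part of the regret analysis. We avoid this error by passing $v_k$ through the concave function
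\[
f(x):=2-\frac{D}{D+x}.
\]
For this function, Cauchy--Schwarz gives a form of Jensen's inequality in which the measure may change:
\[
p[f(v)]\le f(q[v])+h^2(p,q).
\]
So under the true dynamics $f(v_k)$ contracts at rate $1/(12D)$, with an error $\wtO(S/n)$. These errors form harmonic sums and total $\wtO(S^2A)$. Since $0\le\log f(v_k)\le D_g/D$ for every $g\in\cG_k$, an attempt that reaches $g$ accounts for $O(D_g)$ steps, and the errors account for $\wtO(DS^2A)$ steps overall.

\paragraph{Interpretation of Thm.~\ref{thm:main}.}
The first term of Eq.~\ref{eq:main} is the cost of travel. It is within an absolute constant of the worst-case lower bound stated in~\cite[Lem.~1]{gosprl}. The second term is the cost of learning, and it does not depend on the requirements. The function $f$ appears only in the analysis, so the algorithm still needs no knowledge of $D$.

\section{Applications}

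Thm.~\ref{thm:main} can replace~\cite[Thm.~1]{gosprl} wherever that result is used. We note two cases in which the bound improves.

\paragraph{Sparse reward discovery.}
Playing every pair once corresponds to $b_t\equiv1$, so that $\sum_sD_s\ob(s)\le DSA$. \alg{} therefore needs $\wtO(DS^2A)$ steps, a factor $\sqrt D$ less than the bound in~\cite[Sect.~4.1]{gosprl}.

\paragraph{Model estimation.}
To learn every $p_{s,a}$ to $\ell_1$-accuracy $\eta\le1$, \cite[Sect.~4.2]{gosprl} prescribes requirements with $\oB=\wtO(\Gamma SA/\eta^2+S^2A/\eta)$, where $\Gamma$ is the largest support size of a transition. By Thm.~\ref{thm:main} they are met in $\wtO(D\Gamma SA/\eta^2+DS^2A/\eta)$ steps, without the additional term $D^{3/2}S^2A$.

\section{Conclusion}

The guarantee of \alg{} follows from a one-step drift inequality for a concave function of the optimistic value. Because this inequality concerns one step at a time, changing goals and adaptive requirements need no separate treatment. The argument loses a constant factor in the travel time, so it does not recover the SSP regret bound of~\cite{rosenberg}. We leave open whether the factor $S^2$ in the learning cost is necessary.

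\appendix

\section{Computation of the Optimistic SSP Policy}\label{app:evi}

This appendix specifies Step 2, following~\cite[App.~A]{gosprl}, and proves the properties of it that we need.

\paragraph{Confidence sets.}
Fix an attempt $k$ and a pair $(s,a)$. Let $n=U_k(s,a)$, and let $\widehat p$ be the empirical distribution of the $n$ observed next states (any distribution if $n=0$). Put
\[
\ell=\ell_k(s,a):=\frac{\log(2SAn^+/\delta)}{n^+}.
\]
The confidence set $\cB_k(s,a)$ consists of all $q\in\Delta(\cS)$ such that
\begin{equation}\label{eq:conf}
|q(s')-\widehat p(s')|\le2\sqrt{\widehat p(s')(1-\widehat p(s'))\,\ell}+6\ell\qquad\text{for all }s'\in\cS.
\end{equation}
Let $\cE$ be the event that $p_{s,a}\in\cB_k(s,a)$ for all $k,s,a$. Denote the squared Hellinger distance by $h^2(q,q'):=\sum_{s'}\big(\sqrt{q(s')}-\sqrt{q'(s')}\big)^2$.

\begin{lemma}\label{lem:conf}
We have $\mathbb{P}(\cE)\ge1-\delta/2$. Moreover, $h^2(q,q')\le64S\,\ell_k(s,a)$ for all $q,q'\in\cB_k(s,a)$.
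\end{lemma}

\begin{proof}
The empirical Bernstein inequality~\cite[Thm.~1]{audibert} states the following. Let $Y_1,\dots,Y_n$ be i.i.d.\ in $[0,1]$, with average $\overline Y$ and $V:=\frac1n\sum_i(Y_i-\overline Y)^2$. Then for any $z>0$, with probability at least $1-3e^{-z}$,
\[
|\overline Y-\mathbb{E}Y_1|\le\sqrt{2Vz/n}+3z/n .
\]
Draw the successive next states of each pair $(s,a)$ in advance, as an i.i.d.\ sequence. Apply the inequality to the first $n$ indicators of $s'$, with $z=2\log(2SAn/\delta)$. This gives exactly the bound in Eq.~\ref{eq:conf} for $q=p_{s,a}$. For $n\le1$ that bound is trivial, since $6\ell>1$. A union bound over $(s,a,s',n)$ gives
\[
\mathbb{P}(\cE^c)\le S^2A\sum_{n\ge2}\frac{3\delta^2}{4S^2A^2n^2}\le\frac\delta2 .
\]
For the second claim, fix $s'$ and let $x=\sqrt{q(s')}$ and $y=\sqrt{\widehat p(s')}$. By Eq.~\ref{eq:conf}, $|x-y|(x+y)\le2y\sqrt\ell+6\ell$. If $x+y\ge3\sqrt\ell$, dividing by $x+y$ gives $|x-y|\le4\sqrt\ell$. Otherwise $|x-y|\le x+y$ gives the same bound. This also applies to $q'$, so $|\sqrt{q(s')}-\sqrt{q'(s')}|\le8\sqrt\ell$. Square and sum over $s'$.
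\end{proof}

\paragraph{Extended value iteration.}
Start from $u_0=0$. Set $u_{i+1}=0$ on $\cG_k$ and
\begin{equation}\label{eq:evi}
u_{i+1}(s):=1+\min_{a\in\cA}\ \min_{q\in\cB_k(s,a)}q[u_i]\qquad\text{for }s\notin\cG_k.
\end{equation}
The iterates are nondecreasing, because the update is monotone and $u_1\ge u_0$. The radii in Eq.~\ref{eq:conf} are positive, so for some $\epsilon>0$ every $\cB_k(s,a)$ contains a distribution with mass at least $\epsilon$ on $\cG_k$. By induction $u_i\le1/\epsilon$, and so the iterates converge.

The procedure stops at an index $j$ with $\|u_{j+1}-u_j\|_\infty\le1/2$. We allow any such index, which covers the precision $1/(2t_k)$ of~\cite{gosprl}. The output is $v_k:=u_j$, and $\pi_k(s)$ is a minimizing action in Eq.~\ref{eq:evi} for $i=j$. If the attempt starts inside $\cG_k$, we allow any first action.\footnote{In that case~\cite{gosprl} plans from a non-goal copy of the starting state. No transition enters the copy, so it leaves the iterates on $\cS$ unchanged and affects only the first action and the stopping index.}

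\begin{lemma}\label{lem:evi}
Let $d_k:=\min_{g\in\cG_k}D_g$. On $\cE$ we have $0\le v_k\le d_k$, and for each $s\notin\cG_k$ there is $q\in\cB_k(s,\pi_k(s))$ with $q[v_k]\le v_k(s)-\frac12$.
\end{lemma}

\begin{proof}
Fix $g\in\cG_k$. We show by induction that $u_i(s)\le D_{sg}$ for all $s$. This is clear for $i=0$ and for $s\in\cG_k$. For $s\notin\cG_k$, let $a$ be the action at $s$ of a policy attaining $D_{sg}$. Conditioning on the first transition, and using $p_{s,a}\in\cB_k(s,a)$,
\[
D_{sg}\ \ge\ 1+\sum_{s'}p_{s,a}(s')D_{s'g}\ \ge\ 1+p_{s,a}[u_i]\ \ge\ u_{i+1}(s).
\]
Hence $v_k\le D_g$ for every $g\in\cG_k$. For the second claim, a minimizing $q$ in Eq.~\ref{eq:evi} satisfies $1+q[v_k]=u_{j+1}(s)\le v_k(s)+\frac12$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\subsection{The drift in one step}

Recall that $f(x)=2-\frac{D}{D+x}$ for $x\ge0$. The potential of attempt $k$ is $F_k(s):=f(v_k(s))\in[1,2)$.

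\begin{lemma}\label{lem:drift}
On $\cE$, for every attempt $k$, every $s\notin\cG_k$ and $a=\pi_k(s)$,
\[
p_{s,a}[F_k]\ \le\ F_k(s)\,\exp\Big(-\frac1{12D}+64S\,\ell_k(s,a)\Big).
\]
\end{lemma}

\begin{proof}
Take $q$ from Lem.~\ref{lem:evi}, and write $p=p_{s,a}$, $v=v_k$ and $h^2=h^2(p,q)$. By Cauchy--Schwarz,
\[
p\Big[\frac1{D+v}\Big]\cdot q[D+v]\ \ge\ \Big(\sum_{s'}\sqrt{p(s')q(s')}\Big)^2=\Big(1-\frac{h^2}2\Big)^2\ \ge\ 1-h^2 .
\]
Multiplying by $D/(D+q[v])$, which is at most $1$, gives $p\big[\frac D{D+v}\big]\ge\frac D{D+q[v]}-h^2$. Equivalently,
\[
p[F_k]\le f(q[v])+h^2 .
\]
By Lem.~\ref{lem:evi}, $0\le q[v]\le v(s)-\frac12$ and $v(s)\le D$. On $[0,D]$ we have $f'\ge\frac1{4D}$ and $1\le f\le\frac32$. Therefore
\[
p[F_k]\ \le\ F_k(s)-\frac1{8D}+h^2\ \le\ F_k(s)\Big(1-\frac1{12D}+h^2\Big).
\]
Both $p$ and $q$ lie in $\cB_k(s,a)$, so Lem.~\ref{lem:conf} and $1+x\le e^x$ complete the proof.
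\end{proof}

\subsection{From Lemma~\ref{lem:drift} to Theorem~\ref{thm:main}}

We take $c=2\cdot10^6$, without trying to optimize it, and set
\[
W:=\sum_sD_s\ob(s),\qquad \lambda:=\log\frac{2DSA}\delta,\qquad T:=\big\lceil28W+cDS^2A\lambda^2\big\rceil,\qquad L:=\log\frac{2SAT}\delta .
\]
It suffices to show that, with probability at least $1-\delta$, \alg{} stops after fewer than $T$ steps.

\paragraph{The good event.}
Call a step $t$ of attempt $k$ a \emph{travel step} if $s_t\notin\cG_k$. At such a step $a_t=\pi_k(s_t)$. Every step of an attempt is a travel step, except possibly the first and the last. Define
\[
X_t:=\frac{F_k(s_{t+1})}{p_{s_t,a_t}[F_k]}\quad\text{if $t$ is a travel step of attempt $k$,}
\]
and $X_t:=1$ at all other times, including those after the algorithm stops. The attempt, its goals and its potential are determined before $s_{t+1}$ is drawn. So $X_t$ has conditional mean $1$ given the history up to $(s_t,a_t)$, and $\mathbb{E}\prod_{t\le T}X_t=1$. By Markov's inequality and Lem.~\ref{lem:conf}, with probability at least $1-\delta$,
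\[
\cE\text{ holds}\qquad\text{and}\qquad\sum_{t\le T}\log X_t\le\log\frac2\delta\le L .
\]
The rest of the proof is deterministic. We suppose that this event holds and that the algorithm performs at least $T$ steps, and derive a contradiction. Let $k(t)$ be the attempt that contains step $t$, and set
\[
K:=k(T),\qquad n_t:=U_{k(t)}^+(s_t,a_t),\qquad R:=\sum_{t\le T}\frac1{n_t}.
\]

\paragraph{Summing the drift.}
At a travel step $t\le T$ of attempt $k$ we have $\ell_k(s_t,a_t)\le L/n_t$, so Lem.~\ref{lem:drift} gives
\[
\log X_t\ \ge\ \log F_k(s_{t+1})-\log F_k(s_t)+\frac1{12D}-\frac{64SL}{n_t}.
\]
The travel steps of an attempt are consecutive, so the first two terms telescope. Since $f(x)\le1+x/D$, Lem.~\ref{lem:evi} gives $0\le\log F_k\le d_k/D$. The telescoped sum of attempt $k$ is thus at least $-d_k/D$. At least $T-2K$ of the first $T$ steps are travel steps, hence
\[
L\ \ge\ -\frac1D\sum_{k\le K}d_k+\frac{T-2K}{12D}-64SLR .
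\]
Each $d_k$ is at least $1$, so $K\le\sum_{k\le K}d_k$, and rearranging gives
\begin{equation}\label{eq:master}
T\ \le\ 14\sum_{k\le K}d_k+768\,DSLR+12DL .
\end{equation}

\paragraph{Counting visits.}
Attempt $k$ plays each pair $(s,a)$ at most $U_k^+(s,a)+1$ times. For $s\notin\cG_k$ this is the stopping rule of Step 3, and a pair with $s\in\cG_k$ is played at most twice. Hence $N_t(s_t,a_t)\le3n_t$, and
\begin{equation}\label{eq:R}
R\ \le\ \sum_{t\le T}\frac3{N_t(s_t,a_t)}\ \le\ 3SA(1+\log T)\ \le\ 3SAL .
\end{equation}

\paragraph{Counting attempts.}
An attempt $k<K$ that reaches no goal plays some pair $(s,a)$ more than $U_k^+(s,a)$ times, and so contributes more than $1$ to $R$. There are thus at most $R$ such attempts. For these, and for attempt $K$, we use $d_k\le D$.

An attempt $k<K$ that reaches a goal $g$ has $d_k\le D_g$. By Eq.~\ref{eq:useful} it increases a count $U_k(g,a)$ that was below $\ob(g,a)$. This can happen at most $\ob(g,a)$ times for each action $a$, so at most $\ob(g)$ of these attempts reach $g$. Altogether,
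\begin{equation}\label{eq:d}
\sum_{k\le K}d_k\ \le\ W+D(R+1).
\end{equation}

\paragraph{The contradiction.}
Substituting Eq.~\ref{eq:R} and~\ref{eq:d} into Eq.~\ref{eq:master}, and using $L\ge1$, yields
\begin{equation}\label{eq:final}
T\ \le\ 14W+2400\,DS^2AL^2 .
\end{equation}
The first term on the right is at most $T/2$ by the choice of $T$. For the second, write $T=xDS^2A\lambda^2$ with $x\ge c$. Since $\lambda\ge1$,
\[
L\le\log x+2\log\lambda+3\lambda\le(4+\log x)\lambda .
\]
For $x\ge2\cdot10^6$ we have $2400(4+\log x)^2<x/2$, so the second term is strictly less than $T/2$. This contradicts Eq.~\ref{eq:final} and proves Thm.~\ref{thm:main}. \qed

\end{document}
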